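# Ball Walks, Planarity, and Hitting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Duanmu, Smith and Yang bound the hitting times of the Metropolis ball walk on an interval by comparing it, in the limit of small steps, to a birth-and-death chain. We ask which finite chains this walk can imitate when its target is allowed to vary. The answer is governed by planarity. Among reversible chains whose graph has girth at least five, the limits of ball walks are exactly the outerplanar ones, and the limits of their traces are exactly the planar ones. We also show that, for every target, the maximum hitting time of the walk with step size $c$ is at most $O(c^{-1})$ relaxation times. A bounded change of target therefore changes the maximum hitting time by a factor $O(c^{-1})$, and a planar construction shows that this order is attained. For nearly unimodal targets we obtain a sharp bound that holds at every step size.

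## 1. Introduction

The algorithm of Metropolis et al. [Met53] on an interval is one of the simplest examples of Markov chain Monte Carlo. Its discrete relative, the birth-and-death chain, is very well understood. Its hitting times have explicit formulas, and its lazy mixing time changes by only a bounded factor when its weights do [PS15]. A walk with short steps cannot cross an interval without passing near every point, so one expects the two chains to behave alike. Anderson, Duanmu, Smith and Yang [ADSY19] use this comparison in the main example for their drift-and-hitting method. They fix the target and send the step size $c$ to zero.

This paper asks what remains of the comparison when the target is arbitrary: *which finite chains can a ball walk on an interval, or one of its traces, imitate?* Traces are a standard example of the dominated chains of [ADSY19], and a trace of a birth-and-death chain is again a birth-and-death chain. For ball walks we find the following.

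1. **The walk is planar.** Its traces imitate every reversible chain on a planar graph, and the walk itself imitates every reversible chain on an outerplanar graph. Among graphs of girth at least five, there are no other examples.
2. **A worst-case start costs at most $O(c^{-1})$ relaxation times.** This holds uniformly over all targets. The same estimate gives the sharp hitting bound $O(c^{-2}+\|\psi\|_\infty)$ for a nearly unimodal target $\psi$.
3. **A bounded change of target can cost a factor of order $c^{-1}$, and no more.** The worst case already occurs for changes that are arbitrarily small in ratio.

The targets that we construct are smooth and positive, but they have many narrow peaks of very different sizes. We do not suggest that they resemble posteriors met in practice.

We now set notation. Fix a step size $c$ with $n=c^{-1}\in\mathbb N$. A *target* is a continuous probability density $\psi$ on $[0,1]$, extended by zero. We write $\pi$ for its law, $\mathcal X=\{\psi>0\}$ for the state space, and $\pi^{(A)}$ for $\pi$ conditioned on $A$. Two densities are *within a factor $r$* if $r^{-1}\rho\le\psi\le r\rho$.

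From $x$, the *ball walk* $g$ proposes a uniform point $y\in[x-c,x+c]$ and accepts it with probability $\min(1,\psi(y)/\psi(x))$. We call an accepted proposal a *move*. In stationarity, a step is a move from $dx$ to $dy$ with probability $\kappa(x,y)\,dx\,dy$, where
$$
\kappa(x,y)=\frac1{2c}\min(\psi(x),\psi(y))\,\mathbf 1_{|x-y|\le c}. \tag{1.1}
$$
The Dirichlet form is $\mathcal E(f)=\frac12\iint\kappa(x,y)(f(x)-f(y))^2\,dx\,dy$. The *relaxation time* $t_{\rm rel}=t_{\rm rel}(\psi)$ is the least constant such that $\operatorname{Var}_\pi f\le t_{\rm rel}\,\mathcal E(f)$ for all $f\in L^2(\pi)$.

Let $\tau(A)=\min\{t\ge0:X_t\in A\}$. For $0<\alpha<1/2$, the *maximum hitting time* is
$$
t_H(\psi,\alpha)=\sup\{\mathbb E_x[\tau(A)]:x\in\mathcal X,\ \pi(A)\ge\alpha\}.
$$
For finite reversible chains, this quantity is comparable to the lazy mixing time [Oli12, PS15]. Our starting point is the following result.

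**Theorem 1.1** (Paraphrase of [ADSY19, Theorem 4.2]). *Let $\psi$ be a $C^1$ target that is within a factor $r$ of a strictly unimodal density, and that varies by at most a factor $r$ between its $\alpha$ and $1-\alpha$ quantiles. Then $t_H(\psi,\alpha)\le L(\alpha,r)c^{-2}$ for all $c$ below a threshold depending on $\psi$ and $\alpha$.*

### 1.1. Guide to Paper

Section 2 proves the planarity theorem. Section 3, which is independent of it, bounds hitting times for arbitrary targets and strengthens Theorem 1.1. Section 4 combines the two to determine the effect of a bounded change of target. A smoothing lemma is in the appendix.

### 1.2. Previous Work

The closest results on ball walks are Theorem 1.1 and the bound of Johndrow and Smith [JS18]. The latter gives mixing time $O(c^{-3}\|\psi\|_\infty)$ for unimodal targets that are almost constant near the mode. The general estimates of [ALPW24], discussed further in [Pow26], apply in every dimension. They require an isoperimetric inequality and a uniform lower bound on the acceptance probability. Section 3 requires neither. It uses a local form of the familiar minorization for the independence sampler [MT96].

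Mixing times on weighted trees are stable under bounded changes of weights [PS15]. Ding and Peres [DP13] and Hermon and Peres [HP18] showed that this fails on general graphs, using examples built from trees and expanders. Their mechanism, which goes back to Benjamini [Ben91], is that a small change of weights can redirect the walk. Section 4 uses this mechanism too. What is new is that it fits inside a one-dimensional Metropolis chain, where we find its exact order.

Our notion of limit is in the spirit of the metastability literature [BL10]. Treating the height of the density as a second coordinate is familiar from slice sampling [Nea03]. Exchanging the ends of crossing paths is the idea behind the formulas of Karlin and McGregor [KM59] and Fomin [Fom01]. We know of no earlier result relating the limits of Metropolis chains to planarity.

## 2. Planar Limits of Ball Walks

A *network* consists of a finite connected simple graph $G=(V,E)$, a positive probability vector $(m_v)_{v\in V}$, and symmetric conductances $a_{vw}$ that are positive on edges and zero otherwise. Let $p_t$ be the semigroup of the continuous-time chain with jump rates $a_{vw}/m_v$. Recall that $G$ is *outerplanar* if it has a planar drawing with every vertex on the outer face.

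We write $g^{(C)}$ for the trace of $g$ on $C$, that is, the chain observed at its successive visits to $C$. Its $t$-step kernel is $g^{(C)}(x,t,\cdot)$.

**Definition 2.1.** A network is a *trace limit* if there is a sequence of ball walks $g$, sets $C$ partitioned as $\bigcup_{v\in V}A_v$, and times $T\to\infty$, along which $\pi^{(C)}(A_v)\to m_v$ and
$$
\int\Big\|g^{(C)}(x,\lfloor tT\rfloor,\cdot)-\sum_w p_t(v,w)\,\pi^{(A_w)}\Big\|_{\rm TV}\,\pi^{(A_v)}(dx)\longrightarrow0 \tag{2.1}
$$
for all $v\in V$ and $t>0$. It is a *limit* if one can take $C=\mathcal X$. Both the target and the step size may vary along the sequence.

The following theorem is proved at the end of this section.

**Theorem 2.2.**

1. *Every planar network is a trace limit, and every outerplanar network is a limit. The step size can be held at any sufficiently small value, and the targets can be taken smooth and positive on $[0,1]$.*
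2. *Suppose that $G$ has no cycle of length three or four. If the network is a trace limit, then $G$ is planar. If it is a limit, then $G$ is outerplanar.*

For example, random walk on any cycle or tree is a limit. Random walk on the dodecahedron is a trace limit but not a limit. Random walk on the Petersen graph is neither.

### 2.1. Building Networks from Spikes

A *spike density* is proportional to $\sum_s h_s\mathbf 1_{I_s}$, where the $I_s\subset[0,1]$ are finitely many disjoint closed intervals of widths $w_s\le c/4$. We require that, for any two spikes, either all distances between their points are at most $c$ or none are. In the first case the spikes are *in range*. Lemma A.1 will let us replace spike densities by smooth positive targets.

Under the ball walk, the label of the current spike is a finite reversible chain. Its transition probabilities are conductances divided by masses. The mass of $s$ is $w_sh_s$, and two spikes in range have conductance
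$$
\frac{w_sw_{s'}\min(h_s,h_{s'})}{2c}. \tag{2.2}
$$
Given the labels and the times of the moves, the position is uniform on its spike from the first move onward.

**Lemma 2.3.** *Let $B$ be a connected subgraph of the square grid on $\{0,\dots,W\}\times\{0,\dots,H\}$, where $(4W+1)c\le3$. Give its edges conductances $a_e>0$ and its vertices weights $b_s>0$. There is $\eta>0$ such that, for each $0<\epsilon<1$, there is a spike density with one spike for each vertex and each edge of $B$, and with the following properties.*

- *(a) The spike of a vertex $s$ in row $j$ has width $\eta b_s\epsilon^{2j}$ and height $\epsilon^{-4j}$.*
- *(b) In units of $U=\eta^2\epsilon/(2c)$, the conductances between distinct spikes converge as $\epsilon\to0$. The limit is $B$ with each edge $e$ replaced by two edges in series, of combined conductance $a_e$.*
- *(c) Raising the heights of vertex spikes in the top row changes no conductance between distinct spikes.*
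- *(d) If the heights of the spikes of some horizontal edges are divided by $r>1$, then (b) and (c) remain true, with $a_e/r$ in place of $a_e$ on those edges.*

*Proof.* For $e=ss'$ put $b_e=a_e(b_s^{-1}+b_{s'}^{-1})$. Give each edge the coordinates of its midpoint. Place the spike of an object with coordinates $(i,j)$ and weight $b$ inside
$$
[4ic/3,\ 4ic/3+c/4].
$$
Give it height $\epsilon^{-4j}$ and width $\eta b\epsilon^{2j}$, with an extra factor $\epsilon$ in the width if the object is a horizontal edge. For small $\eta$, the spikes can be placed disjointly. Since $2/3+1/4<1<4/3-1/4$, two spikes are in range exactly when $|i-i'|\le1/2$.

By (2.2), two spikes in range have conductance $Ubb'\epsilon^{d-1}$, where
$$
d=2|j-j'|+(\text{the number of horizontal edges among the two objects}).
$$
For distinct objects in range, $d=1$ if they are a vertex and an incident edge, and $d\ge2$ otherwise. Since $(b_sb_e)^{-1}+(b_{s'}b_e)^{-1}=a_e^{-1}$, this proves (b).

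The vertex spikes in the top row have maximal height, and no two of them are in range. This gives (c). The spike of a horizontal edge has the same height as the spikes of its endpoints, so lowering it by a factor $r$ lowers both of these conductances by that factor. This gives (d). $\square$

### 2.2. Crossing Moves

Draw a state $x$ at the point $(x,\psi(x))$ of the plane. The *chord* $xy$ is the segment joining the points of $x$ and $y$. The *ray* of $x$ is the vertical half-line going up from its point. The next lemma says that two moves can cross only if their ends also communicate.

**Lemma 2.4.** *If the chords $xy$ and $x'y'$ meet, then*
$$
\kappa(x,y)\kappa(x',y')\le\kappa(x,x')\kappa(y,y')+\kappa(x,y')\kappa(y,x'). \tag{2.3}
$$
*If the chord $xy$ meets the ray of $\xi$, then*
$$
\kappa(x,y)\psi(\xi)\le\psi(x)\kappa(y,\xi). \tag{2.4}
$$

*Proof.* For (2.3), we may assume that $x\le y\le x+c$ and $x'\le y'\le x'+c$. Let $(z,h)$ be a common point of the chords. Then $x,x'\in[z-c,z]$ and $y,y'\in[z,z+c]$, so $|x-x'|\le c$ and $|y-y'|\le c$.

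Each chord has one end at height at most $h$ and the other at height at least $h$. Hence $\min(\psi(x),\psi(y))\min(\psi(x'),\psi(y'))$ is the product of the two smallest of the four heights. No other pairing gives a smaller product, and (2.3) follows from (1.1).

For (2.4), the point $\xi$ lies between $x$ and $y$, so $|y-\xi|\le|x-y|$. Also $\psi(\xi)\le\max(\psi(x),\psi(y))$. Therefore $\min(\psi(x),\psi(y))\psi(\xi)$ is at most both $\psi(x)\psi(y)$ and $\psi(x)\psi(\xi)$. $\square$

We now use trajectories of the walk to draw $G$.

**Lemma 2.5.** *Suppose that a network with no cycle of length three or four is a trace limit. Then $G$ can be drawn with polygonal curves so that edges with no common endpoint do not meet. If the network is a limit, one can also arrange that the upward ray from each vertex misses all edges not incident to it.*

*Proof.* Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on the network.

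**Step 1: a stopped walk.** Start the ball walk from $\pi^{(C)}$. At each time $t\ge0$ with $X_t\in C$, stop it with probability $\theta=1-e^{-1/(\delta T)}$. The stopping time $\sigma$ is almost surely finite by Poincaré recurrence. Since both ends of the stopped path lie in $C$, reversibility of $g$ makes its law invariant under time reversal. Put
$$
u_v(x)=\mathbb P_x[X_\sigma\in A_v],\qquad \Omega_{vw}=\{X_0\in A_v,\ X_\sigma\in A_w\},\qquad J_{vw}=\mathbb P[\Omega_{vw}].
$$
Almost surely, $\sum_vu_v(X_t)=1$ along the path.

The number of steps taken by the trace has the law of $\lfloor\delta TS\rfloor$, where $S$ is a standard exponential variable. By (2.1) and dominated convergence, we may go far enough along the sequence that the law of $(X_0,X_\sigma)$ is within $\delta^2$, in total variation, of
$$
\sum_{v,w}m_v\,\mathbb E[p_{\delta S}(v,w)]\ \pi^{(A_v)}\otimes\pi^{(A_w)}.
$$
Fix such a ball walk. Then
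$$
J_{vw}=\delta a_{vw}+O(\delta^2)\qquad(v\ne w). \tag{2.5}
$$

Split a path at one of its moves and reverse the first part. This shows that the expected number of moves from $dx$ to $dy$ on the event $\Omega_{vw}$ is
$$
\beta\,u_v(x)\kappa(x,y)u_w(y)\,dx\,dy,\qquad\beta=\frac{1-\theta}{\theta\,\pi(C)}. \tag{2.6}
$$
The factor $(1-\theta)/\theta$ appears because the path survives at its initial point, while the reversed first part stops there.

Orient each edge $e=vw$, and let $\omega_e$ be the stopped path conditioned on $\Omega_{vw}$. The law of its endpoints is within $O(\delta)$ of $\pi^{(A_v)}\otimes\pi^{(A_w)}$. Choose independent points $x_v\sim\pi^{(A_v)}$. Couple each $\omega_e$ to $(x_v,x_w)$, using independent extra randomness for different edges, so that it runs from $x_v$ to $x_w$ with probability $1-O(\delta)$. Paths of disjoint edges are then independent, and $\omega_e$ is independent of $x_z$ for $z\notin e$. With probability $1-O(\delta)$, the chords of the moves of these paths form a drawing of $G$.

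**Step 2: each path stays in its own region.** When $e$ is an edge or a single vertex, put
$$
R_e=\Big\{x:\sum_{v\in e}u_v(x)\ge\tfrac34\Big\}.
$$
Let $e=vw$ and $z\notin e$. There are no triangles, so $z$ is not adjacent to both $v$ and $w$. By time reversal, we may suppose that it is not adjacent to $v$. The strong Markov property and (2.5) give
$$
\mathbb P\Big[X_0\in A_v,\ \max_{t\le\sigma}u_z(X_t)\ge\tfrac1{4|V|}\Big]\le4|V|J_{vz}=O(\delta^2).
$$
Divide by $J_{vw}$ and sum over $z$. This shows that $\omega_e$ stays in $R_e$ with probability $1-O(\delta)$.

By (2.5) we also have $\mathbb E[1-u_z(x_z)]=O(\delta)$. Hence $x_z\in R_z$ with probability $1-O(\delta)$.

**Step 3: the flow between regions.** Let $e,f$ be disjoint, each an edge or a vertex. Let $N$ count the moves of the stopped path from $R_e$ to $R_f$. For $v\in e$ and $z\in f$, (2.6) gives
$$
F_{vz}:=\beta\iint_{R_e\times R_f}u_v(x)\kappa(x,y)u_z(y)\,dx\,dy=\mathbb E[N;\Omega_{vz}].
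$$
A path that reaches $R_f$ goes on to stop in $\bigcup_{z'\in f}A_{z'}$ with probability at least $3/4$. Thus $\mathbb P[X_0\in A_v,\ N\ge1]=O(\delta)$.

On $R_f$ we have $\sum_{v'\in e}u_{v'}\le1/4$. From there, the chance of reaching $R_e$ by time $\sigma$ is therefore at most $1/3$. It follows that
$$
F_{vz}\le\sum_{j\ge1}\min\big(J_{vz},\,O(\delta)3^{-j}\big)=O\big(\sqrt{\delta J_{vz}}\big). \tag{2.7}
$$
So $F_{vz}=O(\delta)$ always, and $F_{vz}=O(\delta^{3/2})$ if $v$ and $z$ are not adjacent.

**Step 4: counting crossings.** Let $e=vw$ and $f=v'w'$ be disjoint edges. Count the pairs consisting of a move of $\omega_e$ inside $R_e$ and a move of $\omega_f$ inside $R_f$ whose chords meet. By independence, (2.6) and (2.3), the expected count is at most
$$
\frac{F_{vv'}F_{ww'}+F_{vw'}F_{wv'}}{J_{vw}J_{v'w'}}.
$$
There are no four-cycles, so each product in the numerator involves a nonadjacent pair. By (2.5) and (2.7), the expected count is $O(\delta^{1/2})$.

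Now suppose that $C=\mathcal X$, so that $\pi(A_z)=m_z+O(\delta^2)$. Let $z\notin e=vw$. By symmetry, suppose that $z$ is not adjacent to $w$. On the event $x_z\in R_z$, count the moves of $\omega_e$ inside $R_e$ whose chords meet the ray of $x_z$. Using (2.6), (2.4), $\int\psi=1$ and $u_z\ge3/4$ on $R_z$, the expected count is at most
$$
\frac{\beta}{J_{vw}\,\pi(A_z)}\iint_{R_e\times R_z}u_w(y)\kappa(y,\xi)\,dy\,d\xi\le\frac{4F_{wz}}{3J_{vw}\,\pi(A_z)}=O(\delta^{1/2}).
$$

For small $\delta$, a union bound shows that the random drawing has all the required properties with positive probability. $\square$

*Proof of Theorem 2.2.* We begin with part 2. The Hanani–Tutte theorem [Tut70] says that a graph is planar if it has a drawing in which any two edges without a common endpoint cross an even number of times. Apply it to the drawing in Lemma 2.5, after a small perturbation into general position. This shows that $G$ is planar.

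If the network is a limit, follow the rays to a common height above the drawing, and join them there to one new vertex. Disjoint edges still do not meet. Hence $G$ remains planar when we add a vertex adjacent to all others, and so $G$ is outerplanar.

For part 1, take a planar drawing of $G$ and move all its vertices onto one horizontal line by a homeomorphism of the plane. If $G$ is outerplanar, we can also keep all edges below this line. Approximating the drawing on a fine grid gives a subgraph $B$ made of disjoint trees $B_v$, with one edge joining $B_v$ to $B_w$ for each $vw\in E$. Each $B_v$ contains a vertex $s_v$ of a common row $j_0$. In the outerplanar case, this is the top row.

Give the joining edges conductances $a_{vw}$ and the tree edges conductance $K$. Apply Lemma 2.3 with $b_{s_v}=m_v$ and all other vertex weights equal to one. Let $U\tilde a_{vw}$ be the conductances of the trace of the label chain on $\{s_v:v\in V\}$. The Dirichlet form of a trace is the least energy of an extension to the whole network. Therefore $\tilde a_{vw}\to a_{vw}$ if we let $\epsilon\to0$ and then $K\to\infty$.

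For a trace limit, take $A_v=I_{s_v}$ and $T=2c/(\eta\epsilon^{2j_0+1})$. By Lemma 2.3(a), $\pi^{(C)}(A_v)=m_v$, and a step of the trace goes from $A_v$ to $A_w$, $w\ne v$, with probability $\tilde a_{vw}/(m_vT)$. The rescaled label chain thus converges to $p_t$. Each step from $A_v$ is a move within $A_v$ with probability $m_v/(\epsilon T)$. So, with probability tending to one, a move has occurred by time $\lfloor tT\rfloor$ and has made the position uniform on its spike. This proves (2.1).

In the outerplanar case, fix $K$ and $\epsilon$. Use Lemma 2.3(c) to raise the mass of each $I_{s_v}$ to $TUm_v$, and let $T\to\infty$. The trace on these spikes again has transition probabilities $\tilde a_{vw}/(m_vT)$. Moves within each spike occur with a probability independent of $T$.

The other spikes have total stationary probability $O(1/T)$. Starting from $I_{s_v}$, the walk is therefore in them at any given time with probability $O(1/T)$. It spends an expected $O(t)$ of its first $\lfloor tT\rfloor$ steps there. Since the trace changes label with probability $O(1/T)$ per step, the walk and the trace have the same label at time $\lfloor tT\rfloor$ with probability tending to one. Take $A_v=I_{s_v}$ and add the rest of the state space to one of these sets. This gives (2.1), with $\tilde a$ in place of $a$ and with $C=\mathcal X$.

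All these convergences are locally uniform in $t>0$. Lemma A.1 and a diagonal choice of the parameters complete the proof. $\square$

**Remark 2.6.** Part 2 needs some assumption on short cycles. If we apply the construction to a star and use only its leaves as the vertices $s_v$, the limit is a network on a complete graph. We do not know whether four-cycles may be allowed.

**Remark 2.7.** Part 2 holds for random-walk Metropolis on $\mathbb R$ with any symmetric log-concave increment density $q$, including Gaussian increments. The form of the proposal was used only in Lemma 2.4. In the proof of (2.3), the pair $(|x-x'|,|y-y'|)$ has maximum and sum no larger than those of $(|x-y|,|x'-y'|)$. Since $-\log q$ is convex and nondecreasing on $[0,\infty)$, this gives $q(x-y)q(x'-y')\le q(x-x')q(y-y')$. For (2.4), monotonicity of $q$ suffices.

## 3. Bounded Hitting Times for Arbitrary Targets

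The grid in Lemma 2.3 has about $c^{-1}$ columns but arbitrarily many rows. We now show that the ratio of the hitting time to the relaxation time is controlled by the number of columns alone.

Partition $[0,1]$ into intervals $D_1,\dots,D_n$ of length $c$. Let $t_i$ be the least constant such that
$$
\int_{D_i}(f-\pi f)^2\,d\pi\le t_i\,\mathcal E(f)\qquad\text{for all }f\in L^2(\pi).
$$
Then $\max_it_i\le t_{\rm rel}\le\sum_it_i$.

**Theorem 3.1.** *For every target $\psi$ and every $0<\alpha<1/2$,*
$$
t_{\rm rel}\le t_H(\psi,\alpha)\le18\sum_{i=1}^nt_i+\frac{4t_{\rm rel}}\alpha\le\Big(\frac{18}c+\frac4\alpha\Big)t_{\rm rel}.
$$

*Proof.* The first inequality is standard. If $\pi(A)\ge1/2$, the Green operator of the walk killed on $A$ is symmetric and has row sums at most $t_H$. Its $L^2(\pi)$ norm is therefore at most $t_H$, so $\pi(f^2)\le t_H\mathcal E(f)$ whenever $f$ vanishes on $A$. Apply this to the positive and negative parts of a function with median zero, and use $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$.

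For the second inequality, assume that $t_{\rm rel}<\infty$ and discard the cells that miss $\mathcal X$. Fix $A$ with $\pi(A)\ge\alpha$, and write $\tau=\tau(A)$. If $f$ vanishes on $A$, then $\alpha\,\pi(f^2)\le\operatorname{Var}_\pi f$. It follows that the killed kernel has $L^2(\pi)$ norm at most $1-\alpha/t_{\rm rel}$, and that such $f$ satisfy
$$
\int_{D_i}f^2\,d\pi\le\ell_i\,\mathcal E(f),\qquad\ell_i=2t_i+2\pi(D_i)t_{\rm rel}/\alpha. \tag{3.1}
$$

Let $\operatorname{acc}(x)$ be the probability of a move from $x$. This function is continuous on $\mathcal X$. For an interval $I\subset D_i$, the definition of $t_i$ applied to $\mathbf 1_I$ gives
$$
\pi(I)(1-\pi(I))^2\le t_i\int_I\operatorname{acc}\,d\pi.
$$
Shrinking $I$ to a point yields
$$
1\le1/\operatorname{acc}(x)\le t_i\qquad(x\in D_i\cap\mathcal X). \tag{3.2}
$$

Split $D_i$ into a high part $S_i$, of Lebesgue measure $c/(3t_i)$, and a low part $L_i$. Choose these so that $\psi\ge h_i$ on $S_i$ and $\psi\le h_i$ on $L_i$, for some $h_i\ge0$. We bound the time spent in the two kinds of part separately.

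**The low parts.** If $h_i=0$, then $L_i$ contains no states. Otherwise, put $M_i=\int_{D_i}\min(\psi,h_i)$, and let $\nu_i$ have density $\min(\psi,h_i)/M_i$ on $D_i$. Then
$$
M_i\ge\pi(L_i),\qquad M_i\ge h_i|S_i|,\qquad\nu_i\le\pi/M_i.
$$
For every state $x\in L_i$,
$$
g(x,1,\cdot)\ge\frac{M_i}{2ch_i}\,\nu_i\ge\frac1{6t_i}\,\nu_i. \tag{3.3}
$$

Let $v(x)$ be the expected number of visits to $L_i$ before $\tau$, starting from $x$. Then $v\in L^2(\pi)$, $v$ vanishes on $A$, and $v-gv=\mathbf 1_{L_i}$ off $A$. Hence $\mathcal E(v)=\int_{L_i}v\,d\pi$. By (3.1) and Cauchy–Schwarz,
$$
\int_{D_i}v^2\,d\pi\le\ell_i\,M_i^{1/2}\Big(\int_{D_i}v^2\,d\pi\Big)^{1/2}.
$$
Thus $\int_{D_i}v^2\,d\pi\le\ell_i^2M_i$, and so $\nu_i(v)\le\nu_i(v^2)^{1/2}\le\ell_i$.

By (3.3), we may construct the walk so that each visit to $L_i$ is followed, with probability $1/(6t_i)$, by a fresh sample from $\nu_i$. Counting visits before and after the first such sample gives
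$$
v(x)\le6t_i+\ell_i\qquad\text{for every }x\in\mathcal X. \tag{3.4}
$$

**The high parts.** A step is a move into $S_i$ with probability at most $|S_i|/(2c)=1/(6t_i)$. From any state, this probability is nonzero for at most three values of $i$. By (3.2), such a move begins a stay at one point whose mean length is at most $t_i$. Allowing also for the stay at the starting point, the expected time in $\bigcup_iS_i$ before $\tau\wedge N$ is at most
$$
\max_it_i+\tfrac12\mathbb E_x[\tau\wedge N]\qquad(N\in\mathbb N).
$$

Adding (3.4) over all cells gives
$$
\mathbb E_x[\tau\wedge N]\le9\sum_it_i+2t_{\rm rel}/\alpha+\tfrac12\mathbb E_x[\tau\wedge N].
$$
Rearrange and let $N\to\infty$. $\square$

### 3.1. Application to Nearly Unimodal Targets

Call a density *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. The next result removes the differentiability and the quantile condition from Theorem 1.1. It also replaces the unspecified threshold there by $c^{-2}\ge\|\psi\|_\infty$.

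**Theorem 3.2.** *There is a universal constant $L$ with the following property. If a target $\psi$ is within a factor $r$ of a unimodal density, then for every step size and every $0<\alpha<1/2$,*
$$
t_H(\psi,\alpha)\le\frac{Lr^2}\alpha\big(c^{-2}+\|\psi\|_\infty\big).
$$

*Proof.* By Theorem 3.1 and $t_{\rm rel}\le\sum_it_i$, it suffices to show that $\sum_it_i\lesssim r^2(n^2+\|\psi\|_\infty)$. Here $\lesssim$ hides a universal constant.

Choose an interval $J\subset[0,1]$ of length $c$ on which the unimodal density is at least as large as it is anywhere outside, ignoring endpoints. Tile the line with intervals of length $c/2$, two of which make up $J$. At most $2n$ of the other tiles overlap $[0,1]$, and we call these *outer*. If $x$ is in an outer tile, then $\psi(x)\le r^2\psi(y)$ whenever $y$ lies in $J$ or between $x$ and $J$.

Fix $f$, and put
$$
\Delta(x,y)=(f(x)-f(y))^2,\qquad\phi(x)=\frac1c\int_J\Delta(x,y)\,dy.
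$$
Then $\Delta(x,y)\le2\phi(x)+2\phi(y)$, and $(f(x)-\pi f)^2\le\int\Delta(x,y)\,\pi(dy)$.

Let $Q=Q_0$ be an outer tile, and let $Q_1,\dots,Q_k$ be the successive tiles leading to either half of $J$. Here $k\le2n$. Take $Y_0=x\in Q$ and independent uniform points $Y_j\in Q_j$. By Cauchy–Schwarz, $\Delta(x,Y_k)\le k\sum_j\Delta(Y_{j-1},Y_j)$. Therefore
$$
\int_Q\mathbb E[\Delta(x,Y_k)]\,\pi(dx)\le\frac{2kr^2}c\sum_{j=1}^k\iint_{Q_{j-1}\times Q_j}\min(\psi(y),\psi(z))\Delta(y,z)\,dy\,dz\le8r^2n\,\mathcal E(f).
$$
Averaging over the two halves of $J$, and then summing over $Q$, gives
$$
\int_Q\phi\,d\pi\lesssim r^2n\,\mathcal E(f),\qquad\int_{J^c}\phi\,d\pi\lesssim r^2n^2\mathcal E(f). \tag{3.5}
$$

For $x,y\in J$ we have $\pi(Q)\le\frac12cr^2\min(\psi(x),\psi(y))$. Also $\iint_{J^2}\min(\psi(x),\psi(y))\Delta(x,y)\,dx\,dy\le4c\,\mathcal E(f)$. Hence
$$
\pi(Q)\int_J\phi\,d\pi\lesssim r^2c\|\psi\|_\infty\mathcal E(f),\qquad\iint_{J^2}\Delta\,d\pi\,d\pi\lesssim c\|\psi\|_\infty\mathcal E(f). \tag{3.6}
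$$

Combining (3.5) and (3.6), we obtain
$$
\int_Q(f-\pi f)^2d\pi\le2\int_Q\phi\,d\pi+2\pi(Q)\int\phi\,d\pi\lesssim r^2\big(n+n^2\pi(Q)+c\|\psi\|_\infty\big)\mathcal E(f)
$$
and
$$
\int_J(f-\pi f)^2d\pi\le\iint_{J^2}\Delta\,d\pi\,d\pi+2\pi(J^c)\int_J\phi\,d\pi+2\int_{J^c}\phi\,d\pi\lesssim r^2\big(n^2+\|\psi\|_\infty\big)\mathcal E(f).
$$
The coefficients of $\mathcal E(f)$, summed over $J$ and the outer tiles, are $\lesssim r^2(n^2+\|\psi\|_\infty)$. Each of these intervals overlaps at most two cells $D_i$, and the bound on $\sum_it_i$ follows. $\square$

Both terms in Theorem 3.2 are needed. For the uniform target, the function $f(x)=x$ gives $t_{\rm rel}\gtrsim c^{-2}$. Next, let $\psi$ equal $1/2$ plus a unimodal bump of mass $1/2$, height about $h$ and width about $1/h$. For large $h$, the indicator of the bump's support has variance about $1/4$ and energy $O(1/h)$. Thus $t_{\rm rel}\gtrsim\|\psi\|_\infty$ at every step size.

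## 4. Comparison to Birth-and-Death Chains and Extremal Example

The proof of Theorem 1.1 uses the fact that a bounded change of weights changes each term of a birth-and-death hitting formula by a bounded factor. The next theorem determines how badly this stability fails for the ball walk itself.

**Theorem 4.1.** *Fix $0<\alpha<1/2$ and $r>1$. If two targets $\psi$ and $\rho$ are within a factor $r$, then*
$$
t_H(\psi,\alpha)\le r^2\Big(\frac{18}c+\frac4\alpha\Big)t_H(\rho,\alpha). \tag{4.1}
$$
*For every integer $c^{-1}\ge8$, there are smooth positive targets $\psi$ and $\rho$ within a factor $r$ such that*
$$
t_H(\psi,\alpha)\ge\frac1{500\,c}\,t_H(\rho,\alpha). \tag{4.2}
$$

*Proof.* As in the perturbation argument of Holley and Stroock [HS87], the variances and the Dirichlet forms each differ by at most a factor $r$. So $t_{\rm rel}(\psi)\le r^2t_{\rm rel}(\rho)$, and Theorem 3.1 gives (4.1).

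For (4.2), put $N=\lfloor n/8\rfloor\ge n/15$. We build $N$ wells, each of which delays the walk by about $T$ steps. Under $\rho$ the walk soon finds a shortcut past them. Under $\psi$ it usually visits all of them.

**Step 1: a directed graph in the grid.** Put $p=2^{-L}$ and $q=(r/(r+1))^L$. Choose integers $L$ and then $M$ so large that
$$
p/q+(1-q)^M<1/(4N). \tag{4.3}
$$
Use a grid with columns $0,\dots,4N+1$. Describe its rows by their depth, from $0$ at the top to $H=2M(L+1)+1$ at the bottom. The *well* $v_k$ is the top vertex of column $4k+1$, for $0\le k\le N$.

Direct the bottom row to the right, and direct the last column upward to $v_N$. For each $k<N$, add the following edges.

- The *drain* runs down column $4k$, from depth $1$ to the bottom row.
- The *lift* runs up column $4k+3$, from depth $H-1$ to the top row. It then runs right to $v_{k+1}$.
- Columns $4k+1$ and $4k+2$ are the left and right *lanes*. An edge leads from $v_k$ down into the left lane.
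- Divide the depths $1,\dots,H-1$ into $2M$ consecutive blocks of $L+1$ rows. The left lane is *active* in odd blocks, and the right lane is active in even blocks. An inactive lane vertex points down.
- In the first $L$ rows of a block, the active vertex points both down and across to the other lane. In the last row it points only sideways, to the drain from the left lane or to the lift from the right lane.

The resulting graph $B$ has no directed cycle, and every maximal directed path ends at $v_N$. A path from $v_k$ enters each block that it reaches in the active lane. It leaves the lanes in that block exactly when it goes down $L$ times in succession. A path that passes all the blocks joins the bottom row.

Suppose first that the path chooses uniformly among outgoing edges. It then leaves in each block that it enters with probability $p$. Since the drain has the first turn, the path takes the lift with probability less than $1/2$.

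Suppose instead that the edges across the lanes in even blocks have weight $1/r$, and all other edges have weight one. The exit probability in even blocks becomes $q$. The expected number of odd blocks entered is at most $1/q$. By (4.3), the path now takes the lift with probability greater than $1-1/(4N)$.

**Step 2: reversible chains and spikes.** Number the vertices by a function $\ell$ that increases along edges. Give each edge leaving $s$ the conductance $K^{\ell(s)}$, and forget the directions. As $K\to\infty$, the random walk on this network follows an outgoing edge with probability tending to one, from every vertex other than $v_N$.

Apply Lemma 2.3 with all vertex weights equal to one. This is allowed because $4(4N+1)+1\le3n$. Call the resulting spike density $\rho_0$. Obtain $\psi_0$ from it by dividing by $r$ the heights of the spikes of the edges across the lanes in even blocks.

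By Lemma 2.3(b) and (d), the strict inequalities of Step 1 persist when $K$ is large and then $\epsilon$ is small. Fix such $K$ and $\epsilon$. From each $v_k$ with $k<N$, the next different well visited is

- $v_N$ with probability greater than $1/2$, under $\rho_0$;
- $v_{k+1}$ with probability greater than $1-1/(4N)$, under $\psi_0$.

**Step 3: deepening the wells.** The mean number of steps spent in a well before another well is reached equals its mass divided by its effective conductance to the other wells. For large $T$, raise the spike of each $v_k$, $k<N$, until this mean is $T$ under $\rho_0$. Raise the spike $I$ of $v_N$ to height $T^2$. Use the same heights for the wells in $\psi_0$.

By Lemma 2.3(c), the conclusions of Step 2 are unaffected. The conductances of $\psi_0$ are no larger than those of $\rho_0$, so its mean times in the wells are at least $T$. Under both densities, the probability of $I$ tends to one as $T\to\infty$.

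Under $\psi_0$, a walk from $v_0$ reaches any given $v_k$, $k<N$, before $v_N$ with probability at least $3/4$. Hence
$$
\mathbb E_{v_0}[\tau(I)]\ge\tfrac34NT. \tag{4.4}
$$

Under $\rho_0$, the expected number of passages between different wells up to $\tau(I)$ is at most two. The expected time outside the wells during one passage is finite and does not depend on $T$. Thus $\mathbb E_x[\tau(I)]\le2T+O(1)$ from every spike, and $\tau(I)\le6T$ with probability at least $2/3-o(1)$.

Once in $I$, the walk leaves it with probability $O(T^{-2})$ per step. It jumps to a uniform point of $I$ with a probability per step that is independent of $T$. So, within $T$ further steps, it hits any given set containing a fraction $\alpha/2$ of $I$ with probability $1-o(1)$, uniformly over such sets.

**Step 4: smoothing.** Apply Lemma A.1 to $\rho_0$ and $\psi_0$ with the same cutoff functions, and call the results $\rho$ and $\psi$. Before normalization their ratio lies in $[1/r,1]$, so after normalization they are within a factor $r$.

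By Lemma A.1(2), the smoothed walks enter the spikes within $T$ steps with probability $1-o(1)$, from every state. Take $T$ large and then the smoothing sufficiently fine. Every set of $\rho$-probability at least $\alpha$ now contains a fraction $\alpha/2$ of $I$. By Step 3 and Lemma A.1(1), it is hit within $8T$ steps with probability at least $1/2$, from every state. Therefore $t_H(\rho,\alpha)\le16T$.

The set $I$ has $\psi$-probability greater than $1/2$. By (4.4) and Lemma A.1(1), $t_H(\psi,\alpha)\ge NT/2$. The ratio of the two hitting times is at least $N/32\ge n/480$, which proves (4.2). $\square$

Since $t_{\rm rel}(\psi)\le r^2t_H(\rho,\alpha)$, this example also shows that the factor $c^{-1}$ in Theorem 3.1 has the best possible order.

## Appendix A. A Short Result on Smoothing Spike Densities

Let $\psi\propto\sum_sh_s\mathbf 1_{I_s}$ be a spike density with an irreducible label chain, and put $\mathcal I=\bigcup_sI_s$. Choose smooth functions $0\le\chi_{s,j}\le1$ that equal one on $I_s$ and vanish at distance more than $1/j$ from it. Define smooth positive targets on $[0,1]$ by
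$$
\psi_j\propto\frac1j+\sum_sh_s\chi_{s,j}.
$$

**Lemma A.1.**

1. *As $j\to\infty$, $\psi_j\to\psi$ in $L^1$. For each $t$, the law of the first $t$ steps of the ball walk converges in total variation, uniformly over starting points in $\mathcal I$. The same holds for its trace on any union of spikes.*
2. *For all large $j$, the walk with target $\psi_j$ enters $\mathcal I$ within $4n+1$ steps with probability at least $8^{-4n}\min_sw_s/(2c)$, from every starting point. This bound does not depend on the heights.*

*Proof.* Convergence in $L^1$ is immediate. From a point of $\mathcal I$, the acceptance probabilities converge uniformly, except for proposals in a set of Lebesgue measure $O(1/j)$. So the one-step kernels converge in total variation, uniformly on $\mathcal I$. The limiting walk stays in $\mathcal I$, and coupling step by step gives the claim for paths. The claim for traces follows because the time that the finite label chain needs to make $t$ returns is almost surely finite.

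For part 2, take $j$ so large that $1/j\le c/2$ and the $1/j$-neighborhoods of the spikes are disjoint. If $x$ lies in the neighborhood of $I_s$, then every proposal in $I_s$ is accepted. The walk therefore enters $I_s$ with probability at least $w_s/(2c)$.

Any other $x$ minimizes $\psi_j$, so all proposals in $[0,1]$ are accepted. If $x$ is within $c/2$ of a spike $I_s$, the walk again enters it with probability $w_s/(2c)$. Otherwise, with probability $1/8$, it moves toward the nearest spike by a distance between $c/4$ and $c/2$. At most $4n$ such moves are needed. $\square$
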